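# A Short Proof of Logarithmic Approximation for Deadline-TSP and Vehicle Routing with Time-Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *Time-Window* problem, a vehicle leaves a given node of a symmetric metric space on $n$ nodes at time 0. It may wait along the way, and it earns the prize of each node $v$ that it visits during $[R(v),D(v)]$. *Deadline-TSP* is the case in which every $R(v)$ is 0. Bansal, Blum, Chawla and Meyerson gave polynomial-time approximations with ratio $3\log n$ for Deadline-TSP and $3\log^2 n$ for the Time-Window problem. We give a shorter proof, using one algorithm for both problems. Its ratios are $2\lceil\log n\rceil+5$ and $3\lceil\log n\rceil+7$, which imply theirs once instances with fewer than 128 nodes are solved by enumeration. The only result we assume is the minimum-excess approximation of Blum et al., which their proof also assumes. Asymptotically better ratios are already known; our contribution is the simplicity of the argument.

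**Keywords:** Approximation Algorithms, Time-Windows, Deadlines, Orienteering

## 1. INTRODUCTION

A courier has more deliveries than can be made in a day, and each customer is at home only during a stated interval. Which customers should be served, and in what order, to earn the most? This is the *Vehicle Routing Problem with Time-Windows*, or the Time-Window problem. If all the intervals begin at time 0 it is *Deadline-TSP*, and if they also end together it is *Orienteering*.

Blum et al. [4] obtained a constant ratio for Orienteering by approximating the *excess* of a path. Building on this, Bansal, Blum, Chawla and Meyerson [1] proved the ratios $3\log n$ for Deadline-TSP and $3\log^2 n$ for the Time-Window problem. They plot the optimal path by deadline and visiting time, extract a staircase of minimal vertices, and cover the plot with families of rectangles. The rectangles depend on the optimum, so their dynamic program must search for them. Release dates are handled by reversing time and running the deadline algorithm inside itself. Chekuri and Korula [5] (see also [6]) instead cut integer windows into dyadic intervals. This gives ratio $O(\log L_{\max})$, where $L_{\max}$ is the longest window length, a quantity not bounded in terms of $n$.

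Two recent papers improve on [1]. Zhao and Xiao [11] achieve $O(\sqrt{\log n/\log\log n})$. On top of an orienteering subroutine, they discretize service times, show that good places to cut the walk have a short description, and search for these cuts in stages. Belgi and Nutov [3] achieve $O(\log n)$ even for submodular rewards. They need no routing subroutine, and use a search that revises its own history, together with a length-repair step and a discretization of time. Both results also hold in directed graphs.

**Our Results.** We reprove the main result of [1] (Theorems 11 and 13 there), with its constants and for arbitrary prizes. As in [1], distances are symmetric, each node has one window, and waiting is allowed. Our algorithm has ratio $2\lceil\log n\rceil+5$ for Deadline-TSP and $3\lceil\log n\rceil+7$ for the Time-Window problem.

The algorithm sorts the endpoints of the windows and cuts time at every $2^k$-th endpoint. It then trims each window to the first whole piece it contains, or each window to the last. The trimmed windows are equal or disjoint, and such instances are easy to approximate. A doubling argument of a few lines (Lemma 4) shows that some trimming retains an $\Omega(1/\log n)$ fraction of the optimum. The cuts are read off the input, and release dates are treated just like deadlines. So we need no staircase, rectangles, time reversal or nesting, and none of the searches of [3, 11].

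Several ingredients are borrowed. Section 3 is known material, proved here in full: the three-piece argument is from [1], and the dynamic program follows [1, 5, 7]. The closest predecessor of Section 4 is the dyadic reduction of Chekuri and Korula [5]. We depart from it by measuring an interval by its number of endpoints rather than its duration, and by shifting the grid. The first device is that of the segment tree [8], and a related bisection was used for time-windows on a line [2]. The second is standard [10] and is also used in [11]. Frederickson and Wittman [9] trim windows to a grid in clock time.

Section 2 fixes notation, Section 3 treats equal or disjoint windows, and Section 4 reduces the general problem to that case.

## 2. NOTATION AND PRELIMINARIES

An instance has a set $V$ of $n\ge2$ nodes, a symmetric integer metric $\ell$, and a start node $r$. Each node has a positive integer prize $\Pi(v)$ and a window $[R(v),D(v)]$, with integers $0\le R(v)\le D(v)$. Logarithms are to base 2, and throughout
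$$K=\lceil\log n\rceil+2,\qquad\text{so that}\qquad 4n\le 2^K<8n.$$

A *route* starts at $r$ at time 0, takes time $\ell(u,v)$ to move from $u$ to $v$, and may wait. It collects $\Pi(v)$, once, if it is at $v$ at some time in the window of $v$. We write $\mathcal O$ for an optimal route and $\Pi_{\mathcal O}$ for its prize. We fix a time $t(v)$ at which $\mathcal O$ collects each of its nodes. These times may be taken to be integers, by collecting the same nodes in the same order as early as possible.

A *path* $P$ is a sequence of nodes, without times. Its length is $\ell(P)$, and $\Pi(P)$ is the total prize of its distinct nodes, including its ends. If it goes from $x$ to $y$, its *excess* is $\ell(P)-\ell(x,y)$. We use the following result, which does not involve windows, with $\delta=1$.

**THEOREM 1 (Blum et al. [4]).** *Fix $\delta>0$. Given a finite symmetric metric with positive integer prizes, two nodes $x,y$, and a quota $q$ at most the total prize, one can find an $x$–$y$ path of prize at least $q$ whose excess is at most $2+\delta$ times the least excess of any such path. The time is polynomial in the input size and the total prize.*

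**Rounding the prizes.** To *drop* a node is to disregard its prize and window; $r$ remains the start even if it is dropped. First drop all nodes with $\ell(r,v)>D(v)$. Each remaining node can be collected on its own, so the largest remaining prize $M$ is at most $\Pi_{\mathcal O}$. Put $\mu=M/(n(3K+1))$, replace each prize by $\lfloor\Pi(v)/\mu\rfloor$, and drop the nodes whose prize becomes 0.

The total prize is now $O(n^2\log n)$. In the original units, $\mathcal O$ has lost at most $n\mu\le\Pi_{\mathcal O}/(3K+1)$. Hence a ratio $\rho\le3K$ for the rounded prizes gives ratio at most $\rho(3K+1)/(3K)\le\rho+1$ for the original ones. From now on, prizes and optima refer to rounded prizes.

## 3. EQUAL OR DISJOINT WINDOWS

Following [5], call an instance *modular* if any two of its windows are equal or disjoint. Let the distinct windows be $[a_1,b_1],\dots,[a_h,b_h]$, from left to right, and let $V_j$ be the set of nodes with window $[a_j,b_j]$. In this section the integers $a_j,b_j$ may be negative, although routes still start at time 0.

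Apply Theorem 1 to the metric on $V_j$, for all distinct $x,y\in V_j$ and all integers $1\le q\le\Pi(V_j)$. The resulting paths, together with the one-node paths in $V_j$, are the *legs* of $V_j$.

**LEMMA 2.** *For every path $U=(u_1,\dots,u_p)$ of distinct nodes of $V_j$, there is a leg $Q$ of $V_j$, from some $x$ to some $y$, with*
$$\Pi(Q)\ge\Pi(U)/3\qquad\text{and}\qquad \ell(u_1,x)+\ell(Q)+\ell(y,u_p)\le\ell(U).$$

PROOF. Let $u_f$ and $u_g$ be the first nodes at which the prize accumulated along $U$ reaches $\Pi(U)/3$ and $2\Pi(U)/3$. Each of the three pieces $(u_1,\dots,u_f)$, $(u_f,\dots,u_g)$ and $(u_g,\dots,u_p)$ has prize at least $\Pi(U)/3$. Take a piece of least excess $e$, with ends $x,y$ and prize $q$. Some leg $Q$ from $x$ to $y$ has prize at least $q$ and excess at most $3e$. (If $x=y$, the piece itself is such a leg.)

Replacing this piece by $Q$ lengthens $U$ by at most $2e$. Replacing the other two pieces by direct moves shortens it by at least $2e$. The triangle inequality now gives the claim. □

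Algorithm $\mathcal M$ (Figure 1) builds a route from at most one leg per window. The *credit* of such a route is the sum of the prizes of its legs.

> **Input:** A modular instance.
> **Output:** A route of prize at least $\Pi_{\mathcal O}/3$.
>
> 1. Let $F$ contain only the route that ends at $r$ at time 0, with credit 0.
> 2. For $j=1,\dots,h$:
>
>    (a) For every route in $F$ at the start of this round and every leg $Q$ of $V_j$, form an extension: move directly to the first node of $Q$, wait until $a_j$ if early, and follow $Q$. Add the extension to $F$ if it finishes by $b_j$.
>
>    (b) For each last node and each credit, keep in $F$ only one route that finishes earliest.
> 3. Return a route in $F$ of largest credit.

**Figure 1: Algorithm $\mathcal M$, for modular instances**

**THEOREM 3.** *Algorithm $\mathcal M$ is a 3-approximation for modular instances. Its running time is polynomial in the input size and the total prize.*

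PROOF. If the total prize is $W$, there are $O(n^2W)$ legs, and at most $n(W+1)$ routes survive each round. This gives the running time. Each leg is followed within its window and the sets $V_j$ are disjoint, so every route collects at least its credit.

Let $z_j$ be the last node that $\mathcal O$ collects in $V_1\cup\dots\cup V_j$, and let $t_j$ be the time of collection. If there is no such node, put $z_j=r$ and $t_j=0$. We claim that after round $j$ some route in $F$

* has credit at least a third of the prize that $\mathcal O$ collects in $V_1\cup\dots\cup V_j$, and
* can be continued so as to reach $z_j$ by time $t_j$.

This holds for $j=0$, and step 2(b) never destroys it. Let $P$ be such a route for $j-1$. If $\mathcal O$ collects nothing in $V_j$, then $P$ also serves for $j$.

Otherwise let $U=(u_1,\dots,u_p)$ list, in order, the nodes that $\mathcal O$ collects in $V_j$. Since $\mathcal O$ goes on from $z_{j-1}$ to $u_1$, the route $P$ can reach $u_1$ by time $t(u_1)$. Extend $P$ by the leg $Q$ of Lemma 2. As $t(u_1)\ge a_j$, the extension starts $Q$ by time $t(u_1)+\ell(u_1,x)$. It therefore finishes at $y$ by time
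$$t(u_1)+\ell(U)-\ell(y,u_p)\ \le\ t(u_p)-\ell(y,u_p)\ \le\ b_j.$$
So it is added to $F$, it can reach $z_j=u_p$ by time $t_j$, and it has gained credit at least $\Pi(U)/3$. This proves the claim, and the case $j=h$ gives the ratio. □

## 4. AN $O(\log n)$ APPROXIMATION

We first show how to trim an interval of integers so that any given point is reasonably likely to survive. We then apply this to the windows.

### 4.1 Trimming an interval

A *rule* is a triple of integers $(k,s,\sigma)$ with $0\le k<K$, $0\le s<2^k$ and $\sigma\in\{-1,+1\}$. There are fewer than $2^{K+1}<16n$ rules. A rule partitions $\mathbb Z$ into *blocks* of $2^k$ consecutive integers, each starting at a number congruent to $s$ modulo $2^k$.

The rule *trims* an interval $I\subseteq\mathbb Z$ to the first block contained in $I$ if $\sigma=-1$, and to the last block contained in $I$ if $\sigma=+1$. If there is no such block, the result is empty. The points of the result are *kept*. For example, the rule $(2,1,+1)$ trims $\{3,\dots,14\}$ to $\{9,\dots,12\}$.

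A *random rule* is obtained by choosing $k$ uniformly, and then the pair $(s,\sigma)$ uniformly.

**LEMMA 4.** *Let $I$ be an interval of integers and let $i\in I$.*

*(a) If $|I|\le2n$, a random rule keeps $i$ with probability at least $1/K$.*

*(b) If $I=\{\dots,b-1,b\}$ is unbounded below and $b-i<n$, a random rule conditioned on $\sigma=+1$ keeps $i$ with probability at least $3/(2K)$.*

PROOF. Start from $B_0=\{i\}$ and double it repeatedly in a random direction:
$$B_{k+1}=B_k\cup(B_k+\sigma_k2^k),$$
where $\sigma_0,\dots,\sigma_{K-1}$ are independent uniform signs. The left end of $B_k$ is $i-\sum_{j<k:\,\sigma_j=-1}2^j$. Thus $B_k$ is uniform among the intervals of $2^k$ integers containing $i$. In particular, the residue $s_k$ of its left end modulo $2^k$ is uniform and independent of $\sigma_k$.

If $B_K\not\subseteq I$, there is a $k<K$ with $B_k\subseteq I$ and $B_{k+1}\not\subseteq I$. Then $B_k$ lies in $I$ and its neighboring block in direction $\sigma_k$ does not. So the rule $(k,s_k,\sigma_k)$ trims $I$ to $B_k$, and keeps $i$. Consequently
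$$\Pr[\text{a random rule keeps } i]=\frac1K\sum_{k<K}\Pr[(k,s_k,\sigma_k)\text{ keeps } i]\ \ge\ \frac{\Pr[B_K\not\subseteq I]}{K}.$$

In case (a), $|B_K|\ge4n>|I|$, so the right side is $1/K$. In case (b), $\Pr[B_K\subseteq I]=(b-i+1)/2^K\le1/4$, so the right side is at least $3/(4K)$. Here $I$ has no first block, so rules with $\sigma=-1$ keep nothing, and conditioning on $\sigma=+1$ doubles the probability. □

### 4.2 From intervals to Time-Windows

Let $0=\tau_0<\tau_1<\dots<\tau_m$ be the distinct values among $0$ and all the numbers $R(v)$ and $D(v)+1$. Then $m\le2n$, and $m\le n$ for Deadline-TSP. *Slot* $i$ consists of the integer times in $[\tau_i,\tau_{i+1})$. The integer times in the window of $v$ form a run of consecutive slots. Let $I(v)\subseteq\{0,\dots,m-1\}$ be the interval of their indices.

For Deadline-TSP, we also put $\tau_i=i$ for $i<0$ and add all negative integers to every $I(v)$. This opens the windows before time 0, which makes no difference to any route.

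The algorithm appears in Figure 2. It tries every rule, so the random choices occur only in the analysis.

> **Input:** An instance of the Time-Window problem or of Deadline-TSP.
> **Output:** A route with the guarantee of Theorem 5.
>
> 1. Round the prizes as in Section 2, and compute the intervals $I(v)$.
> 2. For every rule:
>
>    (a) Trim each $I(v)$ by this rule. If the result is $\{c,\dots,d\}$, give $v$ the window $[\tau_c,\tau_{d+1}-1]$. If it is empty, drop $v$ for this trial.
>
>    (b) Run Algorithm $\mathcal M$ on the trimmed instance.
> 3. Return the best route found.

**Figure 2: Algorithm $\mathcal T$, for arbitrary windows**

**THEOREM 5.** *Algorithm $\mathcal T$ runs in polynomial time. Its approximation ratio is at most $3\lceil\log n\rceil+7$ for the Time-Window problem and at most $2\lceil\log n\rceil+5$ for Deadline-TSP.*

PROOF. Two blocks of the same rule are equal or disjoint, so every trimmed instance is modular. There are $O(n)$ of these instances, each of total prize $O(n^2\log n)$, so Theorem 3 gives polynomial time. A route that collects a node in a trimmed instance also collects it in the untrimmed one.

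Let $v$ be a node collected by $\mathcal O$, and let $i\in I(v)$ be the slot containing $t(v)$, so that $0\le i<m$. If a rule keeps $i$ when trimming $I(v)$, then $\mathcal O$ still collects $v$ in that trimmed instance. By Lemma 4(a) and linearity of expectation, some trimmed instance has optimum at least $\Pi_{\mathcal O}/K$. For Deadline-TSP we have $m\le n$, so Lemma 4(b) applies instead and gives $3\Pi_{\mathcal O}/(2K)$.

Algorithm $\mathcal M$ collects at least a third of this. The ratios for the rounded prizes are therefore $3K$ and $2K$, and rounding adds at most 1 to each. □

**COROLLARY 6 (the main result of [1]).** *Deadline-TSP has a polynomial-time $3\log n$-approximation, and the Time-Window problem has a polynomial-time $3\log^2n$-approximation.*

PROOF. If $n\ge128$, the ratios of Theorem 5 are at most $2\log n+7\le3\log n$ for Deadline-TSP and $3\log n+10\le3\log^2n$ for the Time-Window problem. If $2\le n<128$, find an optimum by trying each of the boundedly many sequences of distinct nodes, collecting its nodes as early as possible. □

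## 5. CONCLUSION

Once time is measured by counting window endpoints, a single trimming step reduces arbitrary windows to equal or disjoint ones at a logarithmic loss. This step makes no use of distances. The metric enters only in Section 3, through the minimum-excess algorithm and the triangle inequality, and in the removal of unreachable nodes. Our argument does not reach the sublogarithmic ratio of [11], and it would be interesting to know whether that ratio has a comparably short proof.
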